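# Dimension-Free Guarantees for Enhanced Linear Decision Rules in Single-Period Robust Repositioning

Claude

*Autonomous unpublished manuscript*

**Problem definition:** An operator moves shared vehicles among $N$ regions ahead of a single period of demand. It knows the mean and the range of each regional demand, upper bounds $\sigma_i^2$ on their variances, and an upper bound $\gamma^2$ on the variance of total demand. We ask how much is lost when this distributionally robust problem is solved with the enhanced linear decision rule (ELDR).

**Academic/Practical relevance:** He, Hu and Zhang (2020) proved that ELDR is optimal when $\gamma^2\ge\sum_i\sigma_i^2$. This threshold grows with the network and excludes demands that are negatively correlated on average.

**Methodology:** We merge the worst-case distributions of the individual regions into one admissible distribution, using dependent rounding and a maximum-flow argument.

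**Results:** In the single-period problem, ELDR is optimal above an explicit threshold that exceeds neither the earlier one nor half of the largest regional demand range. For every $N\ge3$, some instance attains this threshold. For every $\gamma\ge0$, ELDR is within a factor $10\lceil\rho\rceil$ of optimal, where $\rho\ge1$ measures the asymmetry of the ranges about the means. The worst-case factor has exact order $\min\{N,\rho\}$. With two periods, the ratio of optimal values is unbounded.

**Managerial implications:** In single-period planning, negative correlation cannot by itself make the error of ELDR grow with the network. Strongly skewed demand ranges are also needed.

*Key words:* fleet repositioning; distributionally robust optimization; linear decision rules; approximation guarantee.

---

## 1. Introduction

A vehicle sharing operator may know the number of trips in a city more accurately than the places where they will start. A concert or a road closure moves customers between neighborhoods while leaving the total almost unchanged. Regional demands are then negatively correlated, and a planning model can record this through a bound on the variance of total demand.

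He, Hu and Zhang (2020) built such a bound into a distributionally robust optimization (DRO) model of fleet repositioning. Their exact reformulation of the single-period problem has size exponential in $N$. They therefore use the ELDR of Bertsimas et al. (2019), which yields a compact second-order cone program. Their Proposition 4 states that its value $Z^{\rm ELDR}$ equals the true optimum $Z^*$ if

$$\gamma\ \ge\ \Big(\sum_{i=1}^N\sigma_i^2\Big)^{1/2}.\tag{1}$$

The proof makes the regions independent, so it does not cover the situation just described. They report instances in which optimality persists below (1), and others in which it fails for small $\gamma$.

We account for both observations. Section 3 sets up the single-period model, and Section 4 contains our two main results for it. Proposition 1 replaces (1) by a weaker condition that does not grow with $N$. For identical regions, the threshold falls from order $\sqrt N$ to a constant. Proposition 2 removes the condition on $\gamma$ and proves $Z^{\rm ELDR}\le10\lceil\rho\rceil Z^*$. The factor is 10 when every demand range is centered at its mean, however much the regions differ in size, variance and cost.

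Section 4 also gives a ratio of $1+O(1/N)$ for comparable regions and shows that each bound has the right order. Section 5 extends the optimality result to several cross moments and shows that no constant ratio survives a second period.

## 2. Literature Review

Much of the recent work on repositioning concerns dynamics and data. Benjaafar et al. (2022) characterize optimal policies in rental networks, Jiang et al. (2025) learn base-stock policies from censored demand, and Hao et al. (2020) bring covariates into robust vehicle pre-allocation. Our question concerns the accuracy of a solution method.

A second stream asks when affine rules are optimal. For uncertainty sets, see Bertsimas and Goyal (2012), Iancu et al. (2013) and Ardestani-Jaafari and Delage (2016). In DRO, Bertsimas et al. (2019) prove that ELDR is optimal with a single recourse variable, and Long et al. (2024) study segregated rules for supermodular recourse. Georghiou et al. (2026) and Qi and Yang (2026) give conditions for optimality in every scenario. ELDR cannot have that property here when a stock level lies strictly inside a demand range.

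Leclère (2026) characterizes when affine rules are exact for all right-hand sides. For bounded dual sets, either the support or the dual set must be a simplex, and neither is one in our model. He also exhibits a gap linear in the dimension for separable recourse on a symmetric set. Separability and symmetry alone therefore do not explain Proposition 2. In a control setting, Murthy and Padmanabhan (2026) tie affine structure to the simultaneous attainment of separate worst cases, and show that cross moments can prevent it.

A third stream constructs couplings with concentrated sums; see Wang and Wang (2016) on joint mixability and Ercan (2026) on vector balancing. Our Lemma 2 is a weighted form of the pivotal, or dependent, rounding of Deville and Tillé (1998) and Srinivasan (2001), and we claim no novelty for it. Section 5.1 uses the Gram–Schmidt walk of Bansal et al. (2019). The row-by-row duality behind Lemma 1 is also known in substance (Ardestani-Jaafari and Delage 2021, Leclère 2026).

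The closest work is Proposition 4 of He et al. (2020), which to our knowledge is still the strongest optimality result for this model. We keep their idea of comparing the problem with $N$ one-region problems. The new difficulty is that, for small $\gamma$, the worst case for one region needs offsetting deviations in the others, and many regions may compete for the same offsets. Lemma 3 shows that these offsets can be rerouted with congestion independent of $N$.

## 3. Single-Period Repositioning Problem

Let $[N]=\{1,\dots,N\}$ with $N\ge2$, and write $\wedge$ and $\vee$ for minimum and maximum. Region $i$ starts with $x_i\ge0$ vehicles. The operator sends $r_{ij}\ge0$ vehicles from $i$ to $j$ at unit cost $s_{ij}\ge0$, subject to $\sum_jr_{ij}\le x_i$. The resulting stock is
$$y_i=x_i+\sum_jr_{ji}-\sum_jr_{ij}.$$
Demand $d_i=\mu_i+z_i$ then arrives, and each lost trip costs $p_i>0$. With $t_i=y_i-\mu_i$, the lost sales in region $i$ are $(z_i-t_i)^+$.

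### 3.1. Ambiguity Set

The deviation $\mathbf z$ lies in $\mathcal W=\prod_i[-a_i,b_i]$, where $a_i,b_i>0$. Given $\sigma_i>0$ and $\gamma\ge0$, let $\mathbb F$ be the set of distributions on $\mathcal W$ with
$$\mathbb E\mathbf z=\mathbf 0,\qquad \mathbb Ez_i^2\le\sigma_i^2\quad(i\in[N]),\qquad \mathbb E(\mathbf 1'\mathbf z)^2\le\gamma^2 .$$
An open box gives the same suprema, since $\mathbf z$ can be shrunk slightly. The worst-case penalty and the optimal cost are
$$\beta(\mathbf y)=\max_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\sum_ip_i(z_i-t_i)^+,\qquad Z^*=\min_{\mathbf r}\Big\{\sum_{i,j}s_{ij}r_{ij}+\beta(\mathbf y)\Big\}.$$

### 3.2. Enhanced Linear Decision Rule

Let $\bar u_i$ and $\bar v$ be the maxima of $z_i^2$ and $(\mathbf 1'\mathbf z)^2$ over $\mathcal W$. The lifted support is
$$\bar{\mathcal W}=\{(\mathbf z,\mathbf u,v):\ \mathbf z\in\mathcal W,\ \ z_i^2\le u_i\le\bar u_i\ \ \forall i,\ \ (\mathbf 1'\mathbf z)^2\le v\le\bar v\}.$$
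Let $\mathbb G$ be the set of distributions on $\bar{\mathcal W}$ with $\mathbb E\mathbf z=\mathbf 0$, $\mathbb Eu_i\le\sigma_i^2$ and $\mathbb Ev\le\gamma^2$. ELDR requires the served demand, or equivalently the lost demand $L_i$, to be affine in $(\mathbf z,\mathbf u,v)$:
$$\beta^{\rm ELDR}(\mathbf y)=\inf\Big\{\sup_{\mathbb Q\in\mathbb G}\mathbb E_{\mathbb Q}\sum_ip_iL_i\ :\ L_i\text{ affine},\ L_i\ge(z_i-t_i)^+\text{ on }\bar{\mathcal W}\Big\}.$$
Replacing $\beta$ by $\beta^{\rm ELDR}$ in $Z^*$ defines $Z^{\rm ELDR}$. The worst case for region $i$ alone is
$$\beta_i(y_i)=\max_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}(z_i-t_i)^+ .$$
This maximum is over the full set $\mathbb F$, so it depends on $\gamma$ and on the other regions.

**Lemma 1.** *For every $\gamma\ge0$ and every $\mathbf y$, we have $\beta^{\rm ELDR}(\mathbf y)=\sum_ip_i\beta_i(y_i)$. Each $\beta_i(y_i)$ is attained by a distribution with at most two atoms.*

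*Proof:* Appendix A.1.

Thus $\beta\le\beta^{\rm ELDR}$, with equality at $\mathbf y$ exactly when one distribution is worst for all regions at once.

We call $C\ge1$ a *guarantee* if $\beta^{\rm ELDR}(\mathbf y)\le C\beta(\mathbf y)$ for all $\mathbf y$. In that case $Z^{\rm ELDR}\le CZ^*$, and the plan chosen by ELDR has true worst-case cost at most $CZ^*$. Mixing the $N$ regional worst cases with equal weights gives the trivial guarantee $N$.

## 4. Performance of ELDR in a Single Period

### 4.1. Optimality Under Negative Correlation

Define the effective range of region $i$ and the threshold $\Gamma\ge0$ by
$$\omega_i=\min\Big\{a_i+b_i,\ (a_i\vee b_i)+\frac{\sigma_i^2}{a_i\vee b_i}\Big\},\qquad \Gamma^2=\min_{S\subseteq[N]}\Big\{\sum_{i\in S}\sigma_i^2+\frac14\max_{i\notin S}\omega_i^2\Big\},$$
where an empty maximum is zero.

**Proposition 1.** *If $\gamma\ge\Gamma$, then $\beta^{\rm ELDR}=\beta$, and hence $Z^{\rm ELDR}=Z^*$. This holds in particular under (1), and also whenever*
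$$\gamma\ \ge\ \tfrac12\max_i\,(a_i+b_i).$$
*If $0<\gamma<\Gamma$, then $\Gamma^2/\gamma^2$ is a guarantee.*

*Proof:* Appendix A.2.

Suppose, for example, that every region has $\sigma_i=\sigma$ and range $\mu_i\pm3\sigma$. Condition (1) requires $\gamma\ge\sqrt N\sigma$, whereas $\Gamma\le5\sigma/3$. Negative average correlations correspond to $\gamma^2\in[0,N\sigma^2)$. Condition (1) covers none of this interval, and Proposition 1 covers all but a fraction of at most $25/(9N)$.

### 4.2. Guarantees for Every $\gamma$

We measure the asymmetry of the demand ranges by
$$\rho=\max_i\frac{a_i\vee b_i}{a_i\wedge b_i}.$$
This number compares the two sides of one range. It does not compare different regions, and it does not involve variances or costs.

**Proposition 2.** *For every $N$ and every $\gamma\ge0$, the number $10\lceil\rho\rceil$ is a guarantee. Hence*
$$Z^*\le Z^{\rm ELDR}\le\min\{N,\,10\lceil\rho\rceil\}\,Z^*.$$

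*Proof:* Appendix A.3.

When no region is large relative to the network, the factor is close to one.

**Proposition 3.** *Let $\phi=2\max_i\omega_i\big/\sum_j\min\{a_j,b_j,2\sigma_j\}$. If $\phi<1$, then $1/(1-\phi)$ is a guarantee for every $\gamma\ge0$.*

*Proof:* Appendix A.4.

In the example above, $\phi=10/(3N)$. With 100 regions, ELDR is within 3.5% of optimal even if total demand is deterministic.

### 4.3. Tightness

**Proposition 4.**

*(a) For every $N\ge3$ there is an instance with identical regions, $\Gamma=1$ and $\sum_i\sigma_i^2\ge N-1$, in which $Z^{\rm ELDR}=Z^*$ if and only if $\gamma\ge\Gamma$. For odd $N$ and $\gamma=0$, it has $\phi=4/N$ and $Z^{\rm ELDR}/Z^*\ge N/(N-1)$.*

*(b) For fixed $N\ge2$ and $\rho\ge1$, the supremum of $Z^{\rm ELDR}/Z^*$ over instances is at least $\min\{N,\lceil\rho\rceil\}$.*

*(c) Over instances with $\rho=1$ and arbitrary $N$, this supremum is at least 4.*

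*Proof:* Appendix A.5.

By part (a), $\Gamma$ cannot be multiplied by any constant below one, although a particular instance may have a lower threshold. Part (b) and Proposition 2 determine the worst-case ratio within a factor of 10 for every pair $(N,\rho)$.

## 5. Extensions

### 5.1. Several Cross Moments

An operator may also bound the variance of demand in each district. Replace the bound on total demand by constraints $\mathbb E(\mathbf g_k'\mathbf z)^2\le\gamma_k^2$ for $k\in[K]$, where $\gamma_k>0$. Each constraint receives its own auxiliary variable in ELDR.

**Proposition 5.** *In this single-period model, $Z^{\rm ELDR}=Z^*$ under either of the following conditions.*

*(a) Each $\mathbf g_k$ is the indicator of a set $A_k$, any two of these sets are nested or disjoint, and $\gamma_k\ge\frac12\max_{i\in A_k}\omega_i$ for all $k$.*

*(b) The vectors $\mathbf g_k$ are arbitrary, and $10\,\omega_i^2\sum_kg_{ki}^2/\gamma_k^2<1$ for all $i$.*

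*Proof:* Appendix A.6.

### 5.2. Two Periods

Consider the multi-period model of He et al. (2020, Section 4.3), with a last subscript denoting the period. Served demand satisfies $w_{i1}\le d_{i1}\wedge y_{i1}$, and a fraction $\alpha_{ij}$ of it travels to region $j$. The second period starts from
$$x_{i2}=y_{i1}-w_{i1}+\sum_j\alpha_{ji}w_{j1}$$
and has the same form as the first. ELDR makes each adaptive quantity affine in the demands and auxiliary variables observed so far, and imposes all constraints on the whole lifted support. Here $Z^*$ denotes the optimum over all non-anticipative rules.

**Proposition 6.** *For every $\sigma\in(0,1)$ there is a two-region, two-period instance with $Z^*\le\sigma/2$ and $Z^{\rm ELDR}\ge2/63$. It has one random demand, a symmetric range and redundant cross-moment bounds.*

*Proof:* Appendix A.7.

The restriction to one period is therefore essential for bounds on the optimal value. This example makes no claim about the rolling-horizon use of ELDR.

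## 6. Conclusion

In the single-period problem, ELDR is optimal once the bound on the standard deviation of total demand reaches half the largest regional range. Below that level, its worst-case ratio has order $\min\{N,\rho\}$.

We have not determined the best constant for symmetric ranges, which lies between 4 and 10. It also remains open whether a modified rule admits a similar guarantee over several periods.

---

## Appendix A: Proofs

### A.1. Proof of Lemma 1

Fix $\mathbf y$ and write $\beta_i=\beta_i(y_i)$. All maxima over $\mathbb F$ are attained because $\mathbb F$ is nonempty and weakly compact.

*Lower bound.* Let $u_j^*=\sigma_j^2\wedge\bar u_j$ and $v^*=\gamma^2\wedge\bar v$. Take $\mathbb P\in\mathbb F$. Since $\mathbb Ez_j^2\le u_j^*\le\bar u_j$, some fixed convex combination $u_j$ of $z_j^2$ and $\bar u_j$ has mean $u_j^*$. Define $v$ in the same way. Then $(\mathbf z,\mathbf u,v)\in\bar{\mathcal W}$, so every feasible rule satisfies
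$$\mathbb E_{\mathbb P}(z_i-t_i)^+\le\mathbb EL_i(\mathbf z,\mathbf u,v)=L_i(\mathbf 0,\mathbf u^*,v^*).$$
Hence $L_i(\mathbf 0,\mathbf u^*,v^*)\ge\beta_i$ for all $i$. The point mass at $(\mathbf 0,\mathbf u^*,v^*)$ belongs to $\mathbb G$, which gives $\beta^{\rm ELDR}\ge\sum_ip_i\beta_i$.

*Upper bound.* With $\mathbb P$ ranging over all distributions on $\mathcal W$,
$$\beta_i=\max_{\mathbb P}\inf_{\boldsymbol\eta,\ \boldsymbol\theta\ge\mathbf 0,\ \delta\ge0}\mathbb E_{\mathbb P}\Big[(z_i-t_i)^+-\boldsymbol\eta'\mathbf z-\sum_j\theta_j(z_j^2-\sigma_j^2)-\delta\big((\mathbf 1'\mathbf z)^2-\gamma^2\big)\Big].$$
The expectation is continuous and affine in each argument, both domains are convex, and the first is weakly compact. The minimax theorem (Sion 1958) therefore allows us to exchange the two operations. So for any $\epsilon>0$, some multipliers make the bracket at most $\beta_i+\epsilon$ throughout $\mathcal W$. The rule
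$$L_i=\beta_i+\epsilon+\boldsymbol\eta'\mathbf z+\sum_j\theta_j(u_j-\sigma_j^2)+\delta(v-\gamma^2)$$
is then feasible, and its mean is at most $\beta_i+\epsilon$ under every $\mathbb Q\in\mathbb G$. Let $\epsilon\to0$.

*Two atoms.* Replace a maximizer $\mathbf z$ by its conditional expectation given the indicator of $\{z_i>t_i\}$. The result lies in $\mathcal W$ and has mean zero. By Jensen's inequality, no second moment increases. The objective is unchanged, because $(\cdot-t_i)^+$ is affine on each side of $t_i$. □

From now on, $\mathbf z^i$ denotes a random vector with at most two values that attains $\beta_i$, and $Y_i=z_i^i$ is its $i$th coordinate.

### A.2. Proof of Proposition 1

We first check that the values of $Y_i$ differ by at most $\omega_i$. If $Y_i\not\equiv0$, its values are $-l<0<h$, and $lh=\mathbb EY_i^2\le\sigma_i^2$. Clearly $l+h\le a_i+b_i$. With $H=l\vee h$, we also have $l+h\le H+\min\{H,\sigma_i^2/H\}$. This expression is nondecreasing in $H$, and $H\le a_i\vee b_i$, which proves the claim.

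**Lemma 2.** *Any finite family of mean-zero random variables, each with at most two values that differ by at most $\omega$, has a coupling whose sum $R$ satisfies $|R|\le\omega$ and $\mathbb ER^2\le\omega^2/4$.*

*Proof.* Discard the constant variables. Write the others as $\Delta_i(B_i-\pi_i)$, where $0<\Delta_i\le\omega$ and $B_i$ is Bernoulli with mean $\pi_i$.

Start from $\boldsymbol\theta=\boldsymbol\pi$. Suppose two coordinates $i$ and $j$ are fractional. The line through $\boldsymbol\theta$ with direction $\mathbf e_i/\Delta_i-\mathbf e_j/\Delta_j$ meets the unit cube in a segment that has $\boldsymbol\theta$ in its relative interior. Jump to one of its endpoints, with probabilities that preserve the mean. This leaves $\sum_m\Delta_m\theta_m$ unchanged and makes at least one more coordinate integral.

Repeat until at most one fractional coordinate $\theta_l$ remains. Round it to 1 with probability $\theta_l$ and to 0 otherwise. The final binary vector $\mathbf B$ has mean $\boldsymbol\pi$, so the marginals are correct. Moreover, $R$ equals either 0 or $\Delta_l(B_l-\theta_l)$, and the latter has conditional second moment $\Delta_l^2\theta_l(1-\theta_l)\le\omega^2/4$. □

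Let $S$ attain the minimum in the definition of $\Gamma$. Couple $(Y_i)_{i\notin S}$ by Lemma 2, and take each $Y_i$ with $i\in S$ independent of all the rest. The resulting vector $\mathbf Y$ meets the support, mean and marginal variance constraints. It also satisfies $\mathbb E(\mathbf 1'\mathbf Y)^2\le\Gamma^2$, and its expected penalty is $\sum_ip_i\beta_i=\beta^{\rm ELDR}$.

If $\gamma\ge\Gamma$, its law belongs to $\mathbb F$, so $\beta=\beta^{\rm ELDR}$. Otherwise, use $\mathbf Y$ with probability $\gamma^2/\Gamma^2$ and $\mathbf 0$ with the remaining probability. This law belongs to $\mathbb F$ and gives $\beta\ge(\gamma^2/\Gamma^2)\beta^{\rm ELDR}$. The two special cases follow by taking $S=[N]$ and $S=\emptyset$. □

### A.3. Proof of Proposition 2

Put $n=\lceil\rho\rceil$ and $C=10n$.

**Step 1: Reduction.** Append a coordinate $z_0=-\sum_{j\in[N]}z_j$, with $\sigma_0=\gamma$ and $a_0=b_0=\infty$. In this proof, $j$ ranges over $\{0,\dots,N\}$. The set $\mathbb F$ now consists of the mean-zero distributions on
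$$\mathcal B=\Big\{\mathbf z\in\mathbb R^{N+1}:\ \sum_jz_j=0,\ \ -a_j\le z_j\le b_j\ \ \forall j\Big\}$$
with $\mathbb Ez_j^2\le\sigma_j^2$ for all $j$. By the definition of $\rho$,
$$\mathbf z\in\mathcal B,\ \ M\ge\rho\quad\Longrightarrow\quad-\mathbf z/M\in\mathcal B.\tag{2}$$

Let $\ell_i(z)=(z-t_i)^+$ if $t_i\ge0$, and $\ell_i(z)=(t_i-z)^+$ otherwise. This function is convex and nonnegative, with $\ell_i(0)=0$. For any mean-zero $z_i$,
$$\mathbb E(z_i-t_i)^+=(-t_i)^++\mathbb E\ell_i(z_i).$$

It suffices to construct a finite measure $\nu$ on $\mathcal B$ such that, for all $i$ and $j$,
$$\int\mathbf z\,d\nu=\mathbf 0,\qquad\nu(\mathcal B)\le C,\qquad\int z_j^2\,d\nu\le C\sigma_j^2,\qquad\int\ell_i(z_i)\,d\nu\ge\mathbb E\ell_i(Y_i).\tag{3}$$
Indeed, divide $\nu$ by $C$ and put the missing mass at $\mathbf 0$. The result belongs to $\mathbb F$. Under it, region $i$ has expected lost sales of at least $(-t_i)^++\mathbb E\ell_i(Y_i)/C\ge\beta_i/C$. Lemma 1 then shows that $C$ is a guarantee.

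**Step 2: The regional worst cases.** The last condition in (3) is automatic if $Y_i\equiv0$. Let $I$ be the set of the other regions. For $i\in I$, the vector $\mathbf z^i$ has two atoms and mean zero. We can therefore write $\mathbf z^i=\xi_i\boldsymbol\zeta^i$, where $\boldsymbol\zeta^i$ is deterministic, $k_i\ge1$, and
$$\xi_i=\begin{cases}k_i&\text{with probability }q_i=1/(1+k_i^2),\\-1/k_i&\text{with probability }k_i^2q_i.\end{cases}\tag{4}$$
Since $\mathbb E\xi_i^2=1$, we have $|\zeta^i_j|\le\sigma_j$. Put $\tau_i=|\zeta_i^i|$ and $h_i=k_i\tau_i$. Then
$$0<\tau_i\le\sigma_i,\qquad|Y_i|\le h_i\le\rho\,(a_i\wedge b_i).\tag{5}$$

Let $c_{ij}=a_j$ if $\zeta_i^i>0$, and $c_{ij}=b_j$ otherwise. This is the room that coordinate $j$ has for offsetting region $i$. Because $k_i\boldsymbol\zeta^i\in\mathcal B$,
$$\tau_i\le\sum_{j\ne i}\min\{\sigma_j,\ c_{ij}/k_i\}.\tag{6}$$

**Step 3: Rerouting the offsets.** Let $\kappa=3$ if $\rho=1$, and $\kappa=2n+3$ otherwise.

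**Lemma 3.** *There are numbers $f_{ij}\ge0$, for $i\in I$ and $j\ne i$, such that*
$$\sum_{j\ne i}f_{ij}=\tau_i,\qquad k_if_{ij}\le c_{ij},\qquad\sum_{i\in I\setminus\{j\}}f_{ij}^2\le2\kappa\sigma_j^2 .$$

*Proof.* Consider a bipartite transportation problem. Each $i\in I$ has supply $\tau_i$, and each destination $j$ has capacity $\kappa\sigma_j$. For $j\ne i$, the arc $(i,j)$ has capacity
$$U_{ij}=\min\{2\sigma_j,\ c_{ij}/k_i\}.$$
A flow that ships all the supply proves the lemma, since then $\sum_if_{ij}^2\le2\sigma_j\sum_if_{ij}\le2\kappa\sigma_j^2$.

Fix a set $J$ of destinations, and put
$$\sigma(J)=\sum_{j\in J}\sigma_j,\qquad D_i=\tau_i-\sum_{j\notin J\cup\{i\}}U_{ij}.$$
By the max-flow min-cut theorem, it suffices to prove $\sum_{i\in I}D_i^+\le\kappa\,\sigma(J)$ for every $J$. Inequality (6) gives
$$D_i+\sum_{j\notin J\cup\{i\}}\Big(U_{ij}-\min\{\sigma_j,c_{ij}/k_i\}\Big)\le\sigma(J).\tag{7}$$
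Every term of the sum is nonnegative, so $D_i\le\sigma(J)$. We also have $D_i\le\tau_i\le\sigma_i$. In particular, the indices $i\in J$ contribute at most $\sigma(J)$ to $\sum_iD_i^+$.

Group the indices $i\in I\setminus J$ with $D_i>0$ according to the sign of $\zeta_i^i$. If $\rho=1$, put them all in one group. Within a group $G$, the number $c_j:=c_{ij}$ does not depend on $i$. We claim that
$$\sum_{i\in G}D_i\le(n+1)\,\sigma(J).$$

Assume $G$ is nonempty, and let $i^*\in G$ minimize $k_i$. Split $G\setminus\{i^*\}$ into
$$G_1=\{j:\ c_j\ge2\sigma_jk_{i^*}\},\qquad G_2=\{j:\ c_j<2\sigma_jk_{i^*}\}.$$
In (7) for $i^*$, each $j\in G_1$ contributes the term $2\sigma_j-\sigma_j\ge D_j$. Hence
$$D_{i^*}+\sum_{j\in G_1}D_j\le\sigma(J).$$

For distinct $i,j\in G_2$, we have $c_j<2\sigma_jk_i$, and so $U_{ij}=c_j/k_i$. If $G_2$ is nonempty, choose $i\in G_2$ with the smallest $h_i$. Then $D_i>0$ and (5) yield
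$$h_i=k_i\tau_i>\sum_{j\in G_2\setminus\{i\}}c_j\ \ge\sum_{j\in G_2\setminus\{i\}}\frac{h_j}{\rho}\ \ge\ (|G_2|-1)\frac{h_i}{\rho}.$$
Thus $|G_2|<\rho+1$, which means $|G_2|\le n$. Each member of $G_2$ contributes at most $\sigma(J)$, and the claim follows.

Altogether, $\sum_iD_i^+$ is at most $3\sigma(J)$ when $\rho=1$, and at most $(1+2(n+1))\sigma(J)$ otherwise. □

**Step 4: Construction of $\nu$.** Divide $I$ into classes. Class 0 contains the regions with $k_i^2<\rho$, and it is empty if $\rho=1$. Class $m\ge1$ contains those with
$$2^{m-1}\rho\le k_i^2<2^m\rho .$$
List each class in nonincreasing order of $h_i$. Its first $n$ members, or all of them if there are fewer, are *leaders*. The others are *followers*. The measure $\nu$ is the sum of three parts, each with zero first moment. Since $\ell_i\ge0$, the last condition of (3) need only be met by the part that handles region $i$.

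*(i) Followers.* For a follower $i$, form the random vector that equals $Y_i$ at coordinate $i$, equals $-Y_i/n$ at each of the $n$ regions immediately before $i$ in its list, and is zero elsewhere. It lies in $\mathcal B$, because by (5) each such predecessor $j$ satisfies
$$|Y_i|/n\le h_j/\rho\le a_j\wedge b_j .$$

Fix a residue modulo $n+1$. Over all classes, the followers whose list positions have this residue use disjoint sets of coordinates. The sum of independent copies of their vectors therefore lies in $\mathcal B$. Add the law of this sum to $\nu$, once for each residue. This adds mass $n+1$ and meets the last condition of (3) for every follower.

A region $j$ serves at most $n$ followers $i$. Each belongs to the class of $j$ and has $h_i\le h_j$, so
$$\tau_i^2=h_i^2/k_i^2\le(\rho\vee2)\,\tau_j^2 .$$
These offsets add at most $(\rho\vee2)\sigma_j^2/n$ to $\int z_j^2\,d\nu$. If $j$ is itself a follower, its own coordinate adds $\tau_j^2$.

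*(ii) Leaders of class 0.* For each such leader $i$, add the law of $\mathbf z^i$. This meets the last condition of (3) for $i$. In total it adds mass at most $n$ and second moments at most $n\sigma_j^2$.

*(iii) The other leaders.* For each such leader $i$, define $\tilde{\boldsymbol\zeta}^i$ by $\tilde\zeta_i^i=\zeta_i^i$ and $\tilde\zeta_j^i=-\operatorname{sgn}(\zeta_i^i)f_{ij}$ for $j\ne i$. By Lemma 3, $k_i\tilde{\boldsymbol\zeta}^i\in\mathcal B$. Let $M_i=\min\{k_i^2,8\rho\}$, so that $\rho\le M_i\le k_i^2$. Add
$$\text{mass }q_i\text{ at }k_i\tilde{\boldsymbol\zeta}^i,\qquad\text{and mass }M_iq_i\text{ at }-k_i\tilde{\boldsymbol\zeta}^i/M_i .$$
The second point lies in $\mathcal B$ by (2), and the first moments cancel.

Since $\ell_i$ is convex and vanishes at zero, $M\ell_i(z/M)$ is nonincreasing in $M>0$. The integral of $\ell_i$ over these two atoms is therefore at least
$$q_i\,\ell_i(k_i\zeta_i^i)+k_i^2q_i\,\ell_i(-\zeta_i^i/k_i)=\mathbb E\ell_i(Y_i).$$

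Their second moment in coordinate $j$ is $q_ik_i^2(1+1/M_i)(\tilde\zeta_j^i)^2$. The factor $q_ik_i^2(1+1/M_i)$ equals 1 if $M_i=k_i^2$, and is at most $9/8$ otherwise. By Lemma 3, all the offsets together add at most $\frac94\kappa\sigma_j^2$. If $j$ is itself one of these leaders, its own coordinate adds at most $\frac98\tau_j^2$.

The two atoms have mass $(1+M_i)q_i\le\min\{1,9\rho/k_i^2\}$. Part (iii) thus has mass at most
$$n\sum_{m\ge1}\min\{1,\ 9\cdot2^{1-m}\}=\tfrac{41}{8}n .$$

**Step 5: Totals.** The mass of $\nu$ is at most $(n+1)+n+\frac{41}8n\le10n$.

For second moments, the own-coordinate terms of parts (i) and (iii) total at most $\frac98\sigma_j^2$, because no region is both a follower and a leader. If $\rho=1$, part (ii) is absent and
$$\int z_j^2\,d\nu\le\Big(\frac98+2+\frac{27}4\Big)\sigma_j^2\le10\,\sigma_j^2 .$$
If $\rho>1$, then $n\ge2$ and $(\rho\vee2)/n\le1$, so
$$\int z_j^2\,d\nu\le\Big(\frac98+1+n+\frac94(2n+3)\Big)\sigma_j^2=\frac{44n+71}{8}\,\sigma_j^2\le10n\,\sigma_j^2 .$$
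This proves (3). □

### A.4. Proof of Proposition 3

Let $\omega=\max_i\omega_i$ and $\bar c_j=\min\{a_j,b_j,2\sigma_j\}\le\omega$. Partition a circle into arcs of lengths $\bar c_1,\dots,\bar c_N$, and place a window of length $\omega$ on it uniformly at random. Let $\lambda_j\le\bar c_j$ be the length of its overlap with arc $j$, and let $J=\{j:\lambda_j>0\}$. Then $\sum_j\lambda_j=\omega$, and
$$\Pr(j\in J)=\frac{\omega+\bar c_j}{\sum_l\bar c_l}\le\phi .$$

Given the window, couple $(Y_i)_{i\notin J}$ by Lemma 2 and call their sum $R$. Set $z_i=Y_i$ for $i\notin J$, and $z_j=-\lambda_jR/\omega$ for $j\in J$. Conditionally on the window, $\mathbf z$ has mean zero and $\mathbf 1'\mathbf z=0$. For $j\in J$, we have $|z_j|\le\bar c_j$ and $\mathbb Ez_j^2\le\bar c_j^2/4\le\sigma_j^2$.

The law of $\mathbf z$ therefore belongs to $\mathbb F$, whatever the value of $\gamma$. It gives $\mathbb E(z_i-t_i)^+\ge(1-\phi)\beta_i$ for all $i$, and Lemma 1 completes the proof. □

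### A.5. Proof of Proposition 4

In each instance we specify $t_i\ge0$ and take $\mu_i=a_i$, $x_i=\mu_i+t_i$ and $s_{ij}=\max_lp_l$. One more vehicle in region $i$ lowers $\beta$ or $\beta^{\rm ELDR}$ by at most $p_i$, and removing vehicles lowers neither. Hence $\mathbf r=\mathbf 0$ is optimal in both problems, so $Z^*=\beta(\mathbf x)$ and $Z^{\rm ELDR}=\sum_ip_i\beta_i(x_i)$.

**(a)** Let $a=1$ for odd $N$ and $a=1-1/N$ for even $N$. In both cases $Na$ is an odd integer. Put $b=2-a$, and give every region the range $[-a,b]$, with $\sigma_i^2=ab$, $t_i=0$ and $p_i=1$. Then $\omega_i=2$, $\sum_i\sigma_i^2\ge N-1$ and $\Gamma=1$.

On $[-a,b]$ we have $z^+\le b(z+a)/2$, with equality only at the endpoints. Thus $\beta_i\le ab/2$. To attain this bound, let $z_i$ have mean zero on $\{-a,b\}$ and put $z_j=-z_i/(N-1)$ for $j\ne i$. This is admissible for every $\gamma$, because $b/(N-1)\le a$. So $Z^{\rm ELDR}=Nab/2$.

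If $Z^*$ has the same value, a worst-case distribution has $z_i\in\{-a,b\}$ almost surely for every $i$. Then $\mathbf 1'\mathbf z\in2\mathbb Z-Na$ is an odd integer, which forces $\gamma\ge1$. The converse is Proposition 1.

For odd $N$ and $\gamma=0$, we have $\sum_iz_i^+=\sum_i(-z_i)^+$ almost surely. One of these sums has at most $(N-1)/2$ nonzero terms, each at most 1. Hence $Z^*\le(N-1)/2$, while $Z^{\rm ELDR}=N/2$.

**(b)** Let $N'=\min\{N,\lceil\rho\rceil\}$ and $\Delta=\rho-N'+1>0$. Take a small $\epsilon>0$, all $p_i=1$, and $\gamma^2=\Delta^2\epsilon/(1-\epsilon)$. For $i\le N'$, let $a_i=1$, $b_i=\sigma_i^2=\rho$ and $t_i=\rho-\epsilon$. For $i>N'$, let $a_i=b_i=\sigma_i=t_i=\epsilon/N$, so that these regions never lose a sale.

Fix $i\le N'$. Let $\boldsymbol\zeta$ equal $\rho$ at $i$, $-1$ at the other coordinates up to $N'$, and 0 elsewhere. Take $\mathbf z=\boldsymbol\zeta$ with probability $\epsilon$, and $\mathbf z=-\epsilon\boldsymbol\zeta/(1-\epsilon)$ otherwise. For small $\epsilon$ this law belongs to $\mathbb F$, so $\beta_i\ge\epsilon^2$.

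Now suppose that exactly $m\ge1$ regions lose sales at some $\mathbf z\in\mathcal W$. Then
$$\mathbf 1'\mathbf z\ge m(\rho-\epsilon)-(N'-m)-\epsilon\ge m(\Delta-2\epsilon).$$
The penalty is thus at most $m\epsilon\le\epsilon(\mathbf 1'\mathbf z)^2/(\Delta-2\epsilon)^2$, which gives $Z^*\le\epsilon\gamma^2/(\Delta-2\epsilon)^2$. Therefore
$$Z^{\rm ELDR}/Z^*\ge N'(1-\epsilon)(1-2\epsilon/\Delta)^2\to N'\quad\text{as }\epsilon\to0 .$$

**(c)** Fix $N$ and let $B\to\infty$. Take
$$\sigma_i=2^{-i},\qquad\gamma=2^{-N},\qquad a_i=b_i=B^i,\qquad t_i=b_i-1,\qquad p_i=4^ib_i^2 .$$
For region $i$, use the variable (4) with $k_i=2^ib_i$. Multiply it by the vector whose entries are 0 for $j<i$, $\sigma_i$ at $i$, and $-\sigma_j$ for $j>i$. These entries sum to $\gamma$, and $k_i\sigma_j\le b_j$ for $j\ge i$, so the law belongs to $\mathbb F$. It gives $p_i\beta_i\ge k_i^2/(1+k_i^2)$. Hence $Z^{\rm ELDR}\ge N-o(1)$.

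To bound $Z^*$, let
$$Q(\mathbf z)=\sum_{j=1}^N4^jz_j^2+3\cdot4^N(\mathbf 1'\mathbf z)^2 .$$
Then $\mathbb EQ\le N+3$ on $\mathbb F$. Consider $\mathbf z\in\mathcal W$ with a positive penalty, and let $i$ be the largest index with $z_i>t_i$. Uniformly in $\mathbf z$, the penalty is at most $\sum_{j\le i}p_j=(1+o(1))p_i$, and both $z_i$ and $\sum_{j\le i}z_j$ are at least $(1-o(1))b_i$.

We have $\sum_{j\le i}z_j=\mathbf 1'\mathbf z-\sum_{j>i}z_j$ and $4^{-N}/3+\sum_{j=i+1}^N4^{-j}=4^{-i}/3$. The Cauchy–Schwarz inequality therefore gives
$$Q(\mathbf z)\ge4^iz_i^2+3\cdot4^i\Big(\sum_{j\le i}z_j\Big)^2\ge(4-o(1))\,p_i .$$
So $Z^*\le(N+3)/4+o(1)$, and the ratio is at least $4N/(N+3)-o(1)$. Finally, let $N\to\infty$. □

### A.6. Proof of Proposition 5

The proof of Lemma 1 applies with one variable $v_k$ and one multiplier $\delta_k$ for each cross moment. It therefore suffices to couple the $Y_i$ so that $\mathbb E(\mathbf g_k'\mathbf Y)^2\le\gamma_k^2$ for all $k$. As in A.2, discard the constant variables and write $Y_i=\Delta_i(B_i-\pi_i)$ with $\Delta_i\le\omega_i$.

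**(a)** Process the sets $A_k$ in order of increasing size. Within each set, make the jumps of Lemma 2 until it has at most one fractional coordinate. At the end, round all remaining fractional coordinates independently, preserving their means.

Until $A_k$ is finished, every jump involves two coordinates inside $A_k$ or two outside it. Hence $\sum_{i\in A_k}\Delta_i\theta_i$ is unchanged up to that time. Afterward, at most one coordinate of $A_k$ moves, and it follows a martingale that ends in $\{0,1\}$. Thus
$$\mathbb E\Big(\sum_{i\in A_k}Y_i\Big)^2\le\frac14\max_{i\in A_k}\omega_i^2\le\gamma_k^2 .$$

**(b)** We use the following result of Bansal et al. (2019; Theorem 1.3 in the arXiv version). Given vectors $\mathbf v_i$ of Euclidean norm at most 1 and numbers $\chi_i^0\in[-1,1]$, there are random signs $\chi_i$ such that $\mathbf V=\sum_i(\chi_i-\chi_i^0)\mathbf v_i$ satisfies
$$\mathbb Ee^{\boldsymbol\theta'\mathbf V}\le e^{20\|\boldsymbol\theta\|^2}\quad\text{for all }\boldsymbol\theta .$$
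Expanding at $\boldsymbol\theta=\mathbf 0$ shows that each coordinate of $\mathbf V$ has mean zero and second moment at most 40.

Take $\chi_i^0=2\pi_i-1$ and
$$\mathbf v_i=\Big(\big(\sqrt{10}\,\Delta_ig_{ki}/\gamma_k\big)_{k\in[K]},\ \epsilon\,\mathbf e_i\Big).$$
By hypothesis, these vectors have norm at most 1 for small $\epsilon>0$. The last block of $\mathbf V$ shows that $\mathbb E\chi_i=\chi_i^0$. So $Y_i=\Delta_i(\chi_i-\chi_i^0)/2$ has the required marginal law. The $k$th coordinate of $\mathbf V$ is $\sqrt{40}\,\mathbf g_k'\mathbf Y/\gamma_k$, which gives $\mathbb E(\mathbf g_k'\mathbf Y)^2\le\gamma_k^2$. □

### A.7. Proof of Proposition 6

Region 1 starts with one unit of vehicles and region 2 with none. All unit costs equal 1, and all trips end in region 2. The only nonzero demand is $d_{11}=1+z$, where $z\in[-1,1]$, $\mathbb Ez=0$ and $\mathbb Ez^2\le\sigma^2$. Every cross-moment bound is set to $\sigma^2$ and is therefore redundant.

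Serving all possible demand without repositioning costs $\mathbb Ez^+=\mathbb E|z|/2\le\sigma/2$. This bounds $Z^*$.

Now take any feasible ELDR solution. Restrict it to the points of the lifted support at which all auxiliary variables that bound $z^2$ share one value $u\in[z^2,1]$. On this set,
$$w_{11}=\lambda_0+\lambda_1z+\lambda_2u\le\min\{1+z,\,1\}.$$
Feasibility of the second-period repositioning requires $x_{22}=y_{21}+w_{11}\ge0$. Since $y_{21}\le1$, it follows that $w_{11}\ge-1$.

Averaging the upper bound over $(z,u)=(\pm\frac18,\frac1{64})$ gives $64\lambda_0+\lambda_2\le60$. The lower bound at $(0,1)$ gives $\lambda_0+\lambda_2\ge-1$. Hence $\lambda_0\le61/63$.

The point mass at $(z,u)=(0,0)$ belongs to the lifted ambiguity set, and all cost terms are nonnegative. Therefore $Z^{\rm ELDR}\ge1-\lambda_0\ge2/63$. □
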